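# Simpler Proofs for Exponential-Binary State-Space Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential-binary state-space search (EBSSS) optimally solves any solvable problem with non-negative integer costs in $O(E\log C^*)$ node expansions. Here $C^*$ is the optimal cost, and the underlying cost-bounded search needs at most $E$ expansions for bounds up to $C^*$. This paper derives the guarantee from one loop invariant. With a slightly changed schedule of searches, the expansion budgets satisfy an exact identity, which gives a bound of $4E\log_2(4C^*+2)$. We also shorten the proof for the original schedule, for all fixed parameter values, under its original premises of an admissible heuristic and a repeatable bounded search. The known bounds for tree search and for graph search with admissible but inconsistent heuristics follow.

## 1 Introduction and Motivation

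An iterative deepening algorithm such as IDA\* [Korf, 1985] must choose cost bounds without knowing the optimal solution cost $C^*$. Small increases can lead to quadratically many re-expansions, while a single large increase can lead to an enormous search. Sturtevant and Helmert [2019] resolved this dilemma for solvable problems with non-negative integer costs. If a search with a bound of at most $C^*$ costs at most $E$ expansions, their algorithm EBSSS needs $O(E\log C^*)$ expansions in total.

Existing proofs of this guarantee have two layers. They first bound the number of queries in an exponential search, and then sum over a geometric sequence of expansion budgets.

This paper replaces both layers by one invariant. Picture each bounded search as a column whose height is its budget. We schedule the searches so that the columns tile a rectangle, apart from one unit square. A search that shows the cost range to be too small adds a column. A binary search that shows the budget to be too small stacks a copy of the rectangle on top of itself. The width grows only while it is below about $\log_2 C^*$, and the height grows only while it is at most $E$. The bound is the area.

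After fixing notation and reviewing the earlier proofs, we give this argument. We then treat the original EBSSS schedule, so that the published statement is covered in full, and derive the bounds for tree and graph search.

## 2 State-Space Search

We consider a finite state space with initial state $s_0$, a set of goal states, and non-negative integer action costs. A solution is a path from $s_0$ to a goal. We assume that one exists and write $C^*$ for the least cost of a solution. To avoid a trivial case, $s_0$ is not a goal. A *node expansion* is one computation of the successors of a state. Inside $O(\cdot)$, we read $\log C^*$ as $\log(C^*+2)$.

**Heuristics and Promising Paths.** A heuristic $h$ is *admissible* if $h(s)$ never exceeds the cost of reaching a goal from $s$. For a path $\pi$ from $s_0$ to $s$, let $g(\pi)$ be its cost and $f(\pi)=g(\pi)+h(s)$. The path is *promising* if it contains no goal and $f(\pi)\le C^*$. Let $P_+$ count the promising paths and $S_+$ the states at which they end.

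We take all finite values of $h$ to be non-negative integers. This loses nothing, since replacing $h$ by $\lceil\max(h,0)\rceil$ preserves admissibility and cannot increase $P_+$ or $S_+$.

**Bounds for Tree and Graph Search.** IDA\* can need $\Omega(P_+^2)$ expansions. With an inconsistent heuristic, A\* can need exponentially many in $S_+$, and the algorithms of Martelli [1977] and Mérő [1984] reduce this to quadratically many. EBSSS achieves $O(P_+\log C^*)$ and $O(S_+\log C^*)$, respectively.

**Earlier Proofs.** The analysis of Sturtevant and Helmert [2019] combines an induction over the unbudgeted searches, the analysis of exponential search by Bentley and Yao [1976], and a geometric sum. Orseau et al. [2019] independently obtained a corresponding bound for tree search.

The two papers were merged into IBEX [Helmert et al., 2019], whose basic version has the simplest proof known to us. That proof models the cost of a search as a monotone function of the bound and defines a critical bound for each budget. It uses one proposition about exponential search with a sufficient budget and another for an insufficient budget. It then sums up to the first sufficient budget (their Propositions 1 and 2 and Theorem 3). IBEX also covers real-valued costs, which we do not consider. Later work explains its tree variant in detail [Sturtevant and Helmert, 2020] and improves its graph variant [Kaur and Sturtevant, 2022].

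Our Algorithm 1 is a close relative of basic IBEX. Budgeted searches, budget doubling and bisection on the bound all come from the papers above, and the style of accounting is the usual potential method [Tarjan, 1985]. Our contribution is to arrange the searches so that the accounting is exact. The proof then needs no monotone cost model, critical bound, proposition on exponential search, or geometric sum.

## 3 Exponential-Binary State-Space Search

The state space is accessed through a procedure $\mathit{BoundedSearch}(x,B)$, with an integer cost bound $x\ge0$ and an expansion budget $B$, possibly infinite. For some integer $E\ge1$, we require the following.

1. A call either completes within $B$ expansions or returns *incomplete* after exactly $B$ expansions.
2. A completed call returns *none* if $x<C^*$ and an optimal solution if $x\ge C^*$.
3. A call with $x\le C^*$ makes at most $E$ expansions.

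In the setting of Sturtevant and Helmert, the budget merely interrupts a search, and $E$ can be taken to be their $E_{\max}$, the largest cost of an unbudgeted search with $x\le C^*$. The algorithms know neither $E$ nor $C^*$.

Throughout, **a call that returns a solution ends the whole algorithm with that solution.** By property 2, the solution is optimal.

### High-Level Description

Algorithm 1 maintains a range $\{0,\dots,2^k-1\}$ of cost bounds and a budget $B$. Each iteration searches the top of the range. If the answer is *none*, it doubles the range. Otherwise it bisects the whole range and doubles the budget.

```
Algorithm 1
 1  k ← 0;  B ← 1
 2  loop
 3      low ← 0;  high ← 2^k − 1
 4      if BoundedSearch(high, B) = none then
 5          k ← k + 1
 6      else
 7          while low < high do
 8              mid ← ⌊(low + high)/2⌋
 9              if BoundedSearch(mid, B) = none then low ← mid + 1
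10              else high ← mid
11          B ← 2B
```

The range has $2^k$ elements, so a full bisection makes exactly $k$ calls.

### Computational Complexity

**Theorem 1.** *Under properties 1–3, Algorithm 1 returns an optimal solution after fewer than $4E\log_2(4C^*+2)$ expansions.*

*Proof.* Let $T$ be the sum of the budgets of all calls so far. We claim that every iteration of the main loop starts with

$$T+1=(k+1)B,\qquad 2^k\le 2C^*+1,\qquad B\le 2E.$$

This holds initially. An iteration that finds no solution does one of two things.

- *It increments $k$.* Its one call adds $B$ to $T$, and the increment adds $B$ to $(k+1)B$. The answer was *none*, so $2^k\le C^*$ before the increment.
- *It doubles $B$.* Its $k+1$ calls add $(k+1)B$ to $T$, and the doubling adds the same to $(k+1)B$. Throughout the bisection, $\mathit{low}\le C^*$ by property 2, and $\mathit{high}$ is a bound at which a call used all $B$ expansions. The two meet, so $B\le E$ before the doubling, by property 3.

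This proves the claim. Since $T$ grows in each iteration and the claim bounds it, some iteration finds a solution. That iteration makes at most $k+1$ calls, so the total number of expansions is less than $2(k+1)B\le 4E\log_2(4C^*+2)$. ∎

This is the entire argument. It allows $\mathit{BoundedSearch}$ to behave differently on repeated calls, and it does not require larger bounds to be more expensive.

The invariant also shows that no cost bound exceeds $2C^*$ and that the number of calls obeys the bound of the theorem. Algorithm 1 itself stores only a constant number of integers. The leading term is $4E\log_2C^*$, whereas the bound stated for IBEX with integer costs has leading term up to $8E\log_2C^*$.

### The Original Schedule

EBSSS as published has real parameters $c_2\ge c_1>1$ and an integer parameter $\Delta\ge1$. It derives its budgets from observed expansion counts, so it needs one more property.

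4. Calls report their number of expansions, and a call with budget $\infty$ makes at least as many as any other call with the same bound.

We call such a search *repeatable*. Any deterministic search that is merely interrupted by its budget qualifies. The original analysis uses this property implicitly, by treating the cost of a search as determined by its bound.

Some such premise is necessary. Suppose that unbudgeted calls cost one expansion and budgeted calls complete in two. With $c_1=c_2=2$ and $\Delta=1$, EBSSS then raises its bound by only one per iteration, although $E=2$.

Algorithm 2 is a compact form of EBSSS that makes the same calls as the published pseudo-code. $\mathit{Test}(y)$ runs $\mathit{BoundedSearch}(y,\lceil c_2N\rceil)$. It answers *too low* if the call makes fewer than $\lceil c_1N\rceil$ expansions. Otherwise it answers *too high* if the call is incomplete, and *good* if it is complete. By properties 1 and 2, both *too low* and *good* imply $y<C^*$.

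```
Algorithm 2 (EBSSS)
 1  x ← h(s0)
 2  loop
 3      run BoundedSearch(x, ∞);  N ← its number of expansions
 4      low ← x + 1;  d ← Δ
 5      while Test(x + d) = too low do
 6          low ← x + d + 1;  d ← 2d
 7      high ← x + d
 8      while low < high and the latest test was not good do
 9          mid ← ⌊(low + high)/2⌋
10          if Test(mid) = too low then low ← mid + 1 else high ← mid
11      x ← high
```

**Theorem 2.** *Under properties 1–4 and with an admissible heuristic, EBSSS returns an optimal solution after at most*

$$\frac{c_1}{c_1-1}\bigl(1+K\lceil c_2\rceil\bigr)E$$

*expansions, where $K=2\log_2(2C^*+1)+\lceil\log_2\Delta\rceil+1$. For fixed parameters, this is $O(E\log C^*)$.*

*Proof.* Suppose that line 6 runs $m$ times in an iteration. Then $m=0$ or $2^{m-1}\Delta<C^*$, so $2^m\le2C^*+1$. Line 5 makes $m+1$ tests and leaves at most $2^m\Delta$ values to bisect. Hence the iteration makes at most $K$ tests, and at most $(1+K\lceil c_2\rceil)N$ expansions.

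As in Theorem 1, we have $\mathit{low}\le C^*$, and $\mathit{high}$ is a bound at which a call was expensive, here costing at least $c_1N$ expansions. In line 11, $\mathit{high}$ is good or equals $\mathit{low}$, so it is at most $C^*$. Thus $x$ increases strictly from $h(s_0)\le C^*$ and never exceeds $C^*$, and the algorithm terminates. Each value of $N$ is at most $E$ by property 3, and at least $c_1$ times its predecessor by property 4. These values therefore sum to at most $Ec_1/(c_1-1)$. ∎

This proof keeps the geometric sum of the original and counts the tests directly. Its main saving is that *every* unbudgeted search has a bound of at most $C^*$. Sturtevant and Helmert note both facts behind this when describing their algorithm, but their analysis still allows a final search above $C^*$. Excluding that case removes their induction.

### Tree Search and Graph Search

It remains to check the properties for the two bounded searches used by Sturtevant and Helmert. Let $h$ be admissible. Both searches discard every path with $f(\pi)>x$, break ties deterministically, count their expansions, and return *incomplete* when about to exceed their budget. This gives properties 1 and 4. Any solution they find costs at most $x$, so a completed call with $x<C^*$ returns *none*.

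For the case $x\ge C^*$, fix an optimal solution $s_0,\dots,s_n$ whose only goal is $s_n$. Let $g_i$ be its cost up to $s_i$. Admissibility gives $g_i+h(s_i)\le C^*\le x$ for all $i$.

**Tree Search.** Use depth-first branch-and-bound. It records a path that reaches a goal instead of expanding it, and also discards paths whose $f$-value is at least the cost of the best recorded solution. If $x\ge C^*$, a prefix of the fixed solution can be discarded only after an optimal solution has been recorded. This gives property 2. If $x\le C^*$, only promising paths are expanded, each at most once. So property 3 holds with $E=P_+$, provided that $P_+$ is finite.

**Graph Search.** Use Dijkstra's algorithm with the pruning above, which generalizes the bounded search of Zhou and Hansen [2006]. It selects queued paths in order of non-decreasing $g$, skips those whose end state was selected before, and stops on selecting a goal. If $x\le C^*$, it expands only end states of promising paths, each at most once. So property 3 holds with $E=S_+$.

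For property 2, suppose that a call with $x\ge C^*$ completes without selecting a goal at cost $C^*$. Then it has processed every queued path of cost at most $C^*$. We show by induction that each $s_i$ is first selected at cost at most $g_i$. This is clear for $s_0$. If it holds for $s_i$ with $i<n$, expanding $s_i$ generates a path to $s_{i+1}$ of cost at most $g_{i+1}$. This path survives pruning and is processed, and any earlier selection of $s_{i+1}$ costs no more. The case $i=n$ contradicts the supposition.

Theorems 1 and 2 now give both bounds.

**Corollary 3.** *With an admissible, possibly inconsistent heuristic, Algorithm 1 and EBSSS with fixed parameters find an optimal solution in $O(P_+\log C^*)$ expansions using the tree search above (for finite $P_+$), and in $O(S_+\log C^*)$ expansions using the graph search above.*

## 4 Conclusions

For solvable problems with non-negative integer costs, the $O(E\log C^*)$ guarantee follows from one invariant: the budgets spent fill a rectangle whose width is limited by $C^*$ and whose height is limited by $E$. The original schedule has a short direct proof as well. Our results concern worst-case expansion counts, and we make no claim that Algorithm 1 is faster in practice than tuned versions of EBSSS or IBEX.

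## References

- J. L. Bentley and A. C.-C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5(3):82–87, 1976.
- M. Helmert, T. Lattimore, L. H. S. Lelis, L. Orseau, and N. R. Sturtevant. Iterative budgeted exponential search. In *IJCAI*, pages 1249–1257, 2019. Numbering as in arXiv:1907.13062.
- J. Kaur and N. R. Sturtevant. Efficient budgeted graph search. In *IJCAI*, pages 4761–4768, 2022.
- R. E. Korf. Depth-first iterative-deepening: An optimal admissible tree search. *Artificial Intelligence*, 27(1):97–109, 1985.
- A. Martelli. On the complexity of admissible search algorithms. *Artificial Intelligence*, 8(1):1–13, 1977.
- L. Mérő. A heuristic search algorithm with modifiable estimate. *Artificial Intelligence*, 23(1):13–27, 1984.
- L. Orseau, L. H. S. Lelis, and T. Lattimore. Zooming cautiously: Linear-memory heuristic search with node expansion guarantees. arXiv:1906.03242, 2019.
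- N. R. Sturtevant and M. Helmert. Exponential-binary state-space search. arXiv:1906.02912, 2019.
- N. R. Sturtevant and M. Helmert. A guide to budgeted tree search. In *Symposium on Combinatorial Search (SoCS)*, 2020.
- R. E. Tarjan. Amortized computational complexity. *SIAM Journal on Algebraic and Discrete Methods*, 6(2):306–318, 1985.
- R. Zhou and E. A. Hansen. Breadth-first heuristic search. *Artificial Intelligence*, 170(4–5):385–408, 2006.
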